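# A condition number theorem in semidefinite programming, and the optimal rate of first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear optimization over products of semidefinite and second-order cones, scaled so that the constraint data and a primal-dual solution have norm at most one. The condition number $\kappa$ is a Lipschitz constant of the solution under canonical perturbations, required to hold on the ball of radius $1/\kappa$. We prove that the distance $\rho$ of the data to ill-conditioning lies between absolute multiples of $\kappa^{-1}$ and $\kappa^{-1/3}$. Both exponents are optimal, the constants do not depend on the dimensions, and strict complementarity is not assumed. The proof also shows that the primal-dual hybrid gradient method, without restarts, reaches accuracy $\varepsilon$ in $O(\rho^{-3}\log(1/\varepsilon))$ steps. For small $\rho$ and $\varepsilon$ and in large dimension, this order is optimal among deterministic methods which access the constraint operator only through products, both for semidefinite and for second-order cone programs.

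**Keywords** Semidefinite programming · Second-order cone programming · Condition number theorem · First-order methods

**Mathematics Subject Classification** 90C31 · 90C22 · 90C60

## 1 Introduction

Let $Q$ be the problem of minimizing $\langle c,x\rangle$ subject to

$$b-Ax\in\mathcal K,$$

where $\mathcal K$ is a product of semidefinite and second-order cones. We address two questions. If the solution of $Q$ is very sensitive to perturbations, how close is $Q$ to an ill-conditioned problem of the same form? And what does this distance say about the cost of solving $Q$?

For linear equations the first question is answered by the Eckart–Young theorem, and Demmel [9] found similar relations throughout numerical analysis. Zolezzi [24] raised it for convex programs with finitely many smooth inequalities, with computational complexity among his motivations. He defined the condition number as the Lipschitz modulus of the primal-dual solution under canonical perturbations, and studied it through the Kojima function. The constant in his upper estimate of the distance depends on a bound for the inverse generalized Jacobians of that function. Hence the estimate does not by itself force a sensitive problem to be near an ill-conditioned one.

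We obtain such an implication for conic programs, with absolute constants. For a problem whose constraint data and solution have norm at most one, we prove

$$\frac1{4\operatorname{Cond}Q}\le \operatorname{dist}(Q,IC)\le \frac{C}{(\operatorname{Cond}Q)^{1/3}}.$$

Here $IC$ is the set of ill-conditioned problems, and $\operatorname{Cond}Q$ is a version of Zolezzi's number which also controls the size of the neighborhood. The cube root is needed already for one matrix inequality of order four.

The same exponent answers the second question. On normalized problems at distance at least $\rho$ from $IC$, with unrestricted dimension, the deterministic first-order complexity is of order $\rho^{-3}\log(1/\varepsilon)$ for small $\rho$ and $\varepsilon$. It is attained by the plain method of Chambolle and Pock [4]. Thus restarts, which improve that method on linear programs [2], cannot improve this worst-case order.

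The closest earlier results are the following. Renegar's distance to infeasibility [20] controls optimal values and sizes of solutions, but not their uniqueness. Cheung and Cucker [7] introduced a distance to degeneracy for linear programs. The radius theorem of [11] gives an exact reciprocal formula by allowing arbitrary linear perturbations of a generalized equation, which in general destroy the form of an optimality system. Radii for the linear independence constraint qualification are studied in [14].

For semidefinite and second-order cone programs, well-conditioning is characterized qualitatively by nondegeneracy, see [1, 3, 5]. The quantitative estimates of [10, 17] assume strict complementarity and involve spectral data of the solution. Without regularity, the exponents in error bounds can be exponentially small in the matrix order [22]. Linear convergence of splitting methods is known under calmness [13], and locally under strict complementarity [16]. We know of no earlier bound for the Lipschitz modulus or for these rates in terms of the distance to ill-conditioning alone.

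Section 2 fixes the setting and Section 3 gives three examples. The condition number theorem is stated in Section 4 and the complexity bounds in Section 5. All proofs are in Section 6.

## 2 Problem statement and assumptions

Let $E$ be a finite product of Euclidean spaces, called blocks, and let $\mathcal K\subset E$ be the product of their cones. A block is of one of two kinds:

- the space $S^m$ of real symmetric matrices, $m\ge1$, with the trace inner product and the positive semidefinite cone;
- the space $R\times R^l$, $l\ge 1$, with the second-order cone $\{h=(h^0,\bar h):h^0\ge|\bar h|\}$.

We write $|\cdot|$ for Euclidean (Frobenius) norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_1$ for the nuclear norm. The projection of $w$ on $\mathcal K$ is $w^+$, and $w^-=w-w^+$. The letter $C$, which may change from line to line, and the symbol $O(\cdot)$ always refer to absolute constants.

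A problem is a triple $Q=(A,b,c)$, with $A:R^n\to E$ linear, $n\ge1$, $b\in E$ and $c\in R^n$. A *solution* is a pair $z=(x,y)$ such that

$$c+A^*y=0,\qquad y\in\mathcal K,\qquad s:=b-Ax\in\mathcal K,\qquad\langle y,s\rangle=0 .$$

We call $s$ its slack. For $p=(a,d)\in R^n\times E$, the canonical perturbation of $Q$ is $Q(p)=(A,b-d,c-a)$. Thus $z$ solves $Q(p)$ if and only if

$$p\in T(z):=\bigl(c+A^*y,\ b-Ax+N_{\mathcal K}(y)\bigr),$$

where $N_{\mathcal K}$ is the normal cone. The operator $T$ is maximal monotone, so solution sets are convex [21, Chap. 12]. The Kojima function of $Q$ is

$$\Phi(x,w)=(c+A^*w^+,\ b-Ax+w^-).$$

The solutions of $Q(p)$ correspond bijectively to those of $\Phi(x,w)=p$, through $w=y-s$, $y=w^+$, $s=-w^-$.

Following [24], $Q$ is *well-conditioned* if $Q(p)$ has exactly one solution $Z(p)$ for all small $p$, and

$$\operatorname{cond}Q=\limsup_{p,p'\to0}\frac{|Z(p)-Z(p')|}{|p-p'|}<\infty .$$

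All other problems with the same $n$ and $\mathcal K$ form the set $IC$. We denote by $\operatorname{Cond}Q$ the infimum of the $\kappa>0$ such that $Z$ is defined, single-valued and $\kappa$-Lipschitz on the ball $|p|<1/\kappa$. It is finite exactly when $Q$ is well-conditioned, and $\operatorname{cond}Q\le\operatorname{Cond}Q$.

The distance between problems is

$$\operatorname{dist}(Q,\bar Q)=\max\{\|A-\bar A\|,\ |(c-\bar c,\,b-\bar b)|\}.$$

The pseudo-distance of [24] ignores $b$ and $c$. They must be included here, since $(A,0,0)\in IC$ for every $A$ by Lemma 1 below. Also $(0,b,c)\in IC$, whence

$$\operatorname{dist}(Q,IC)\le\|A\|. \tag{1}$$

We call $Q$ *normalized* if

**(A)** $\|A\|\le1$, $|b|\le1$, and $Q$ has a solution $z^*$ with $|z^*|\le1$.

**Remark** For $t\ge1$, the substitution

$$(A,b,c)\mapsto(A/t,\ b/t^2,\ c/t^2) \tag{2}$$

preserves $IC$, divides solutions by $t$, multiplies $\operatorname{cond}$ by $t$, and divides distances by a factor between $t$ and $t^2$. So every solvable problem can be normalized. Note that (A) involves the size of the solution, as well as that of the data.

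## 3 Examples

(1) Minimize $\delta x$ subject to $x\ge0$, where $0<\delta\le1$. Then $Z(a,d)=(d,\delta-a)$ for $a<\delta$, and uniqueness fails at $a=\delta$. Hence

$$\operatorname{cond}Q=1,\qquad\operatorname{Cond}Q=1/\delta,\qquad\operatorname{dist}(Q,IC)\le\delta .$$

So $\operatorname{cond}Q$ alone gives no lower bound for the distance.

(2) With $x=(t,u,v)\in R^3$, minimize $\delta t$ subject to

$$\begin{pmatrix}t&\delta u&v&v\\ \delta u&1&0&0\\ v&0&1-u&0\\ v&0&0&1+u\end{pmatrix}\succeq0 .$$

For $|u|<1$ the constraint reads $t\ge\delta^2u^2+2v^2/(1-u^2)$. A small tilt $-au$ moves the minimizer to $u=a/(2\delta^3)$. Proposition 2 shows that $\operatorname{dist}(Q,IC)\ge\delta/C$ for small $\delta$, whereas $\operatorname{cond}Q\ge\delta^{-3}/2$.

(3) Let $0<\delta\le1/2$. Let $M$ be an $N\times N$ matrix and $u^*,r^*\in R^N$, with

$$\|M\|\le1,\qquad|u^*|\le1,\qquad|r^*|\le1,\qquad Mu^*=\delta^3r^* .$$

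Put $g=\delta^3u^*+M^Tr^*$, $\tau_1=(1+\delta^2|u^*|^2)^{1/2}$ and $\tau_2=(1+\delta^2|r^*|^2)^{1/2}$. With $x=(t_1,t_2,t_3,u,v)\in R^3\times R^N\times R^N$, minimize

$$\delta\tau_1t_1+t_2+t_3-\langle g,u\rangle$$

subject to the condition that the four vectors

$$s_1=(t_1,1,\delta u),\quad s_2=(1,u),\quad s_3=(\delta\tau_2,t_2,v),\quad s_4=(t_3,\delta v-Mu) \tag{3}$$

lie in second-order cones. Write the vectors of blocks 1 and 3 as $(h^0,h^1,h')$, and those of blocks 2 and 4 as $(h^0,h')$. Then $c+A^*y=0$ becomes

$$y_1^0=\delta\tau_1,\quad y_3^1=1,\quad y_4^0=1,\quad \delta y_1'+y_2'-M^Ty_4'=-g,\quad y_3'+\delta y_4'=0. \tag{4}$$

By substitution, a solution is given by $x=(\tau_1,-\delta,0,u^*,\delta^2r^*)$ and

$$y_1=\delta(\tau_1,-1,-\delta u^*),\quad y_2=0,\quad y_3=(\tau_2,1,-\delta r^*),\quad y_4=(1,r^*).$$

Thus $Q$ encodes a bilinear saddle point problem with regularization only $\delta^3$. Nevertheless $\operatorname{dist}(Q,IC)\ge\delta/C$ for all $N$ and $M$, by Lemma 4.

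## 4 Main results

The lower estimate of the distance is a standard perturbation result, parallel to [24, Th. 2].

**Theorem 1** *If $Q$ is normalized and well-conditioned, then $\operatorname{dist}(Q,IC)\ge1/(4\operatorname{Cond}Q)$.*

The upper estimate comes from the following inequality, which is our central result.

**Theorem 2** *Let $Q$ be normalized, with $\rho=\operatorname{dist}(Q,IC)>0$. Let $z$ solve $Q(p)$ and $z'$ solve $Q(p')$, where $|z|\le3$, $|z'|\le3$ and $|p'|\le\rho/4$. Then*

$$\rho^3|z-z'|^2\le C\bigl(\langle p-p',z-z'\rangle+\rho\,|p-p'|^2\bigr). \tag{5}$$

No restriction is placed on $p$. With $p'=0$, (5) is therefore an error bound on the whole ball $|z|\le3$.

**Corollary 1** *If $Q$ is normalized and $\rho=\operatorname{dist}(Q,IC)>0$, then $\operatorname{Cond}Q\le C\rho^{-3}$.*

Theorem 1 and Corollary 1 combine as follows.

**Condition number theorem** *There is an absolute constant $C$ such that every normalized well-conditioned problem satisfies*

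$$\frac1{4\operatorname{Cond}Q}\le\operatorname{dist}(Q,IC)\le\frac C{(\operatorname{Cond}Q)^{1/3}}\le\frac C{(\operatorname{cond}Q)^{1/3}} .$$

**Remarks** (1) Example 1 shows that the lower estimate is optimal up to the constant. Example 2, normalized by (2) with an absolute $t$, shows that $1/3$ cannot be replaced by a larger exponent, even for $E=S^4$.

(2) The cube root comes from the curvature of $\mathcal K$, which enters through the term $\langle q,\zeta\rangle$ in Proposition 1. For linear programs that term vanishes.

## 5 The complexity of first-order methods

The primal-dual hybrid gradient method [4], with step $1/2$ and $z_0=(x_0,y_0)=0$, is

$$x_{k+1}=x_k-\tfrac12(c+A^*y_k),\qquad y_{k+1}=\bigl(y_k+\tfrac12[A(2x_{k+1}-x_k)-b]\bigr)^+ . \tag{6}$$

**Theorem 3** *Let $Q$ be normalized, with $\rho=\operatorname{dist}(Q,IC)>0$. Then for every $k\ge0$*

$$|z_k-z^*|\le2\exp(-\rho^3k/C).$$

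The method does not need to know $\rho$. The usual argument based on an error bound constant of order $\rho^{-3}$ would give only $\rho^6$ in the exponent. The gain is due to the inner product in (5).

By a *deterministic first-order method with $k$ steps* we mean any deterministic procedure of the following kind. It is given $n$, $\mathcal K$, $b$ and $c$. It adaptively chooses $k$ pairs $(\xi,\eta)$, receiving $A\xi$ and $A^*\eta$ for each, and then outputs a point of $R^n$. All other computations, including projections on $\mathcal K$, are free.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $0<\rho\le1/C$ and $k\ge1$. For every deterministic first-order method with $k$ steps there is a normalized problem $Q$, with $\operatorname{dist}(Q,IC)\ge\rho$, on which the output $x$ satisfies*

$$|x-x^*|\ge C^{-1}\exp(-C\rho^3k).$$

*The cone $\mathcal K$, which depends on $\rho$ and $k$, can be taken to be a product of four second-order cones. It can also be taken to be a product of five semidefinite cones.*

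For small $\rho$ and $\varepsilon$, the worst-case number of steps needed for accuracy $\varepsilon$ is therefore of exact order $\rho^{-3}\log(1/\varepsilon)$ in each of the two classes.

**Remark** The semidefinite instances in Theorem 4 have very large order. We claim no lower bound in fixed dimension, for randomized methods, or for methods which factorize $A$.

## 6 Auxiliary results and proofs

For $v\in\mathcal K$ let $F(v)$ be the linear span of the face $\mathcal K\cap v^\perp$. It is computed block by block. In a matrix block, $F(v)=\{h:hv=0\}$. In a second-order block, $F(0)$ is the whole block. If $v\neq0$, write $\bar v=|\bar v|\omega$ with $|\omega|=1$, and put $\Lambda(v)=R\,(1,-\omega)$. Then $F(v)=\Lambda(v)$ for boundary points $v$, and $F(v)=\{0\}$ for interior points.

Call $w\in E$ *regular* if its matrix blocks are nonsingular and its second-order blocks satisfy $|w^0|\ne|\bar w|$. Almost every point is regular, and the regular points are those where $w\mapsto w^+$ is differentiable. With $y=w^+$ and $s=-w^-$, the derivative $V$ has the following known form (see e.g. [19]).

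- In a matrix block, in an eigenbasis of $w$ with eigenvalues $\lambda_i$,
$$(Vh)_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\,h_{ij}.$$
- In a second-order block, $V=I$ if $s=0$ and $V=0$ if $y=0$. Otherwise $Vy=y$, $Vs=0$, and $V$ is multiplication by $|y|/(|y|+|s|)$ on $\{y,s\}^\perp$.

Replacing $w$ by $-w$ exchanges $y$ with $s$ and $V$ with $I-V$.

The *margin* of a solution $(x,y)$ with slack $s$ is the largest $\nu\ge0$ such that

$$\operatorname{dist}(A\xi,F(y))\ge\nu|\xi|\quad(\xi\in R^n),\qquad|A^*\eta|\ge\nu|\eta|\quad(\eta\in F(s)).$$

A positive margin means primal and dual nondegeneracy. The next lemma is essentially known [3, 5]; we include a proof in our notation.

**Lemma 1** *A problem with a given solution is well-conditioned if and only if the margin of that solution is positive.*

*Proof* Suppose $A\xi\in F(y)$ with $\xi\ne0$. Take $e$ in the relative interior of $\mathcal K\cap y^\perp$. For every $t>0$, the problem $(A,b+te,c)$ is solved by $(x+t'\xi,y)$ for all small $t'$. Hence $Q\in IC$. If $A^*\eta=0$ with $0\ne\eta\in F(s)$, take $e$ in the relative interior of $\mathcal K\cap s^\perp$. Then $(A,b,c-tA^*e)$ is solved by $(x,y+te+t'\eta)$ for small $t'$, and again $Q\in IC$.

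Now let the margin be positive, and let $V$ belong to the generalized Jacobian of the projection at $w=y-s$. Then $V$ is symmetric and $0\preceq V\preceq I$. We claim that $\ker V\subset F(y)$.

In a matrix block, the inequality $|w|\langle h,Vh\rangle\ge\operatorname{tr}(hw^+h)$ holds at regular points. It passes to limits and convex combinations, which proves the claim there. In a second-order block, only nonzero boundary points $y$ need an argument. For these we use in the same way the inequality

$$(|w^+|+|w^-|)\langle h,Vh\rangle\ge|w^+|\operatorname{dist}(h,\Lambda(w^+))^2 .$$

By symmetry, $\ker(I-V)\subset F(s)$.

Every generalized Jacobian of $\Phi$ has the form $(\xi,h)\mapsto(A^*\eta,\sigma-A\xi)$, with $\eta=Vh$ and $\sigma=h-\eta$. If this image is zero, then $\langle\eta,\sigma\rangle=0$, so $V(I-V)h=0$. Thus $A\xi=\sigma\in F(y)$ and $\eta\in F(s)$, whence $\xi=0$ and $h=0$. By Clarke's inverse function theorem [8], $\Phi$ has a Lipschitz local inverse. The locally unique solutions are unique because solution sets are convex. □

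The next lemma is the main step. It moves $y$ slightly so that a nearly flat direction becomes, up to a small error, exactly flat. Deleting all small eigenvalues of $y$ would cost a factor depending on the dimension. We remove instead at most one direction for each eigenvalue of $s$.

**Lemma 2** *Let $w$ be regular, $y=w^+$, $s=-w^-$, $h\in E$, $\eta=Vh$, $\sigma=h-\eta$ and $\gamma>0$. There exist $\tilde y\in\mathcal K\cap s^\perp$ and $\tilde\sigma\in F(\tilde y)$ such that*

$$|y-\tilde y|^2\le2\gamma^2|s|^2,\qquad|\sigma-\tilde\sigma|^2\le\langle\eta,\sigma\rangle/\gamma .$$

*There also exist $\tilde s\in\mathcal K\cap y^\perp$ and $\tilde\eta\in F(\tilde s)$ such that*

$$|s-\tilde s|^2\le2\gamma^2|y|^2,\qquad|\eta-\tilde\eta|^2\le\langle\eta,\sigma\rangle/\gamma .$$

*Proof* By symmetry we need only the first assertion. Its inequalities add over blocks, so we consider one block.

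In a matrix block, choose an orthonormal eigenbasis of $w$. It consists of vectors $e_i$ with eigenvalues $\lambda_i>0$, and vectors $f_j$ with eigenvalues $-\mu_j$, where $0<\mu_1\le\mu_2\le\cdots$. In this basis the $(e,e)$ part of $\sigma$ and the $(f,f)$ part of $\eta$ vanish. With $\sigma_{ij}=e_i^T\sigma f_j$ we get

$$\langle\eta,\sigma\rangle=2\sum_{i,j}\frac{\lambda_i}{\mu_j}\,\sigma_{ij}^2 .$$

Obtain $\tilde\sigma$ from $\sigma$ by deleting, symmetrically, the entries $\sigma_{ij}$ with $\lambda_i>\gamma\mu_j$. Then $|\sigma-\tilde\sigma|^2\le\langle\eta,\sigma\rangle/\gamma$.

The vector $v_j=\sum_i\tilde\sigma_{ij}e_i$ belongs to $X_j=\operatorname{span}\{e_i:\lambda_i\le\gamma\mu_j\}$, and $X_1\subset X_2\subset\cdots$. The Gram–Schmidt process applied to $v_1,v_2,\dots$ therefore gives orthogonal vectors $u_j\in X_j$, each of norm one or zero. Put

$$P=\sum_ju_ju_j^T,\qquad\tilde y=(I-P)\,y\,(I-P)\succeq0 .$$

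Every vector $r$ in the range of $\tilde y$ lies in the span of the $e_i$ and is orthogonal to all $v_j$. Hence $sr=0$ and $\tilde\sigma r=\sum_j\langle v_j,r\rangle f_j=0$. So $\tilde y\perp s$ and $\tilde\sigma\in F(\tilde y)$. Finally $y-\tilde y=yP+Py(I-P)$ is an orthogonal sum, so

$$|y-\tilde y|^2\le2|yP|^2=2\sum_j|yu_j|^2\le2\gamma^2\sum_j\mu_j^2=2\gamma^2|s|^2 .$$

In a second-order block with $|y|\le\gamma|s|$, take $\tilde y=0$ and $\tilde\sigma=\sigma$. If $s=0$, then $\sigma=0$, and we take $\tilde y=y$, $\tilde\sigma=0$. In the remaining case take $\tilde y=y$, and let $\tilde\sigma$ be the projection of $\sigma$ on $Rs=F(y)$. Then $\langle\eta,\sigma\rangle=(|y|/|s|)\,|\sigma-\tilde\sigma|^2\ge\gamma|\sigma-\tilde\sigma|^2$. □

**Proposition 1** *Let $\|A\|\le1$ and $R_0\ge1$. Let $(x,y)$ solve $Q$ with slack $s$, where $|x|,|y|,|s|\le R_0$ and $w=y-s$ is regular. Given $(\xi,h)$, put $\zeta=(\xi,Vh)$ and $q=\Phi'(x,w)(\xi,h)$. If $|\zeta|=1$, then $\langle q,\zeta\rangle\ge0$ and*

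$$\operatorname{dist}(Q,IC)\le CR_0\bigl(|q|+\langle q,\zeta\rangle^{1/3}\bigr).$$

*Proof* With $\eta=Vh$ and $\sigma=h-\eta$ we have $q=(A^*\eta,\sigma-A\xi)$. Hence $\langle q,\zeta\rangle=\langle\eta,\sigma\rangle\ge0$. Let $\gamma>\langle q,\zeta\rangle^{1/3}$. It suffices to bound the distance by $CR_0(|q|+\gamma)$, and by (1) we may assume $\gamma\le1/4$. Lemma 2 gives $|\sigma-\tilde\sigma|\le\gamma$ and $|\eta-\tilde\eta|\le\gamma$.

If $|\xi|\ge1/2$, put

$$\bar A=A+\frac{(\tilde\sigma-A\xi)\,\xi^T}{|\xi|^2},\qquad(y_*,s_*)=(\tilde y,s).$$

Then $\bar A\xi\in F(y_*)$. Otherwise $|\eta|\ge1/2$, so $|\tilde\eta|\ge1/4$, and we put

$$\bar A=A-\frac{\tilde\eta\,(A^*\tilde\eta)^T}{|\tilde\eta|^2},\qquad(y_*,s_*)=(y,\tilde s).$$

Then $\bar A^*\tilde\eta=0$ and $\tilde\eta\in F(s_*)$.

In both cases $\|\bar A-A\|\le4(|q|+\gamma)$ and $|y-y_*|+|s-s_*|\le\sqrt2\,\gamma R_0$. The problem

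$$\bar Q=(\bar A,\ \bar Ax+s_*,\ -\bar A^*y_*)$$

is therefore within $CR_0(|q|+\gamma)$ of $Q=(A,Ax+s,-A^*y)$. It has the solution $(x,y_*)$, with slack $s_*$ and margin zero. By Lemma 1, $\bar Q\in IC$. □

We shall use the following observation twice. Given $Q$ and $\bar Q$ at distance $\delta$, put

$$\Delta(z)=\bigl(\bar c-c+(\bar A-A)^*y,\ \bar b-b-(\bar A-A)x\bigr).$$

This map is $\delta$-Lipschitz, $|\Delta(z)|\le\delta(1+|z|)$, and

$$z\text{ solves }\bar Q(p)\iff z\text{ solves }Q(p-\Delta(z)), \tag{7}$$

with the same slack on both sides.

*Proof of Theorem 1* Let $\kappa>\operatorname{Cond}Q$, $\operatorname{dist}(Q,\bar Q)<1/(4\kappa)$ and $|p|<1/(4\kappa)$. If $|z-z^*|\le1$, then $|p-\Delta(z)|<1/\kappa$. Hence $z\mapsto Z(p-\Delta(z))$ maps this ball into its interior, with Lipschitz constant at most $1/4$. Its unique fixed point is a Lipschitz function of $p$. By (7) and the convexity of solution sets, it is the only solution of $\bar Q(p)$. Thus $\bar Q$ is well-conditioned. □

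*Proof of Theorem 2* By (1), $\rho\le1$. Let $J=(I+T)^{-1}$. By Minty's theorem [21, Chap. 12], $J$ and $I-J$ are everywhere defined and firmly nonexpansive. Moreover $Jv$ solves $Q(v-Jv)$. Consider the open set

$$G=\{v:|v-Jv|<\rho/2,\ |Jv|<11\}.$$

The pair $(x,w)$ corresponding to the solution $Jv$ is an affine function of $(v,Jv)$, and it satisfies

$$Jv=(x,w^+),\qquad v-Jv=\Phi(x,w).$$

The Lipschitz map $(x,w)\mapsto(x,w^+)+\Phi(x,w)$ preserves null sets. So for almost every $v\in G$, the point $w$ is regular and $J$ is differentiable at $v$.

Fix a direction $D$ and such a $v$. By the chain rule, $\zeta=J'(v)D$ and $q=D-\zeta$ are related as in Proposition 1, for the problem $Q(v-Jv)$. This problem is at distance at least $\rho/2$ from $IC$, and we may take $R_0=13$. By homogeneity, either $\rho|\zeta|\le C|q|$ or $\rho^3|\zeta|^2\le C\langle q,\zeta\rangle$. In both cases

$$\rho^3|\zeta|^2-C\bigl(\langle D-\zeta,\zeta\rangle+\rho|D-\zeta|^2\bigr)\le0. \tag{8}$$

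Since $\rho\le1$, the left side is convex in $\zeta$. Suppose that a segment $[v,v+D]$ lies in $G$. By Fubini's theorem and Jensen's inequality, (8) holds for the increment of $J$ along almost every nearby translate of the segment. By continuity it holds for $\zeta=J(v+D)-Jv$.

We now prove (5). Recall that $\langle p-p',z-z'\rangle\ge0$ and $|z-z'|\le6$. So (5) is clear if $|p-p'|\ge\rho/4$. Otherwise put

$$D=(z+p)-(z'+p'),\qquad v_t=z'+p'+tD,\qquad p_t=v_t-Jv_t\qquad(0\le t\le1).$$

Then $Jv_0=z'$, $Jv_1=z$, and $|Jv_t|\le3+|D|\le10$. If $|p_t-p'|<\rho/4$ for all $t$, the segment lies in $G$, and (8) with $\zeta=z-z'$ is (5).

In the remaining case, $|p_t-p'|\ge\rho/4$ for some $t\in(0,1)$. Firm nonexpansiveness of $I-J$ gives

$$\langle p-p',D\rangle\ge\langle p_t-p',D\rangle\ge|p_t-p'|^2/t\ge\rho^2/16 .$$

Multiplying by $\rho\le1$, we obtain $\langle p-p',z-z'\rangle+\rho|p-p'|^2\ge\rho^3/16$. This implies (5), since $|z-z'|\le6$. □

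*Proof of Corollary 1* By the Cauchy–Schwarz inequality, (5) implies $|z-z'|\le\kappa|p-p'|$ with $\kappa=C\rho^{-3}$. We take $C\ge4$, so that $1/\kappa\le\rho/4$. On the ball $|p|<1/\kappa$ every $Q(p)$ is well-conditioned, so $Z$ is defined and continuous there. If $|Z(p)|\le3$, then $|Z(p)|\le1+\kappa|p|<2$. By connectedness $|Z(p)|<2$ on the whole ball, and hence $Z$ is $\kappa$-Lipschitz there. □

*Proof of Theorem 3* We use the proximal point form of (6), due to He and Yuan [15]. Let

$$B=\begin{pmatrix}2I&-A^*\\-A&2I\end{pmatrix},\qquad|z|_B^2=\langle z,Bz\rangle ,$$

so that $I\preceq B\preceq3I$. By (6), $p:=B(z_k-z_{k+1})\in T(z_{k+1})$. Expanding the square gives

$$|z_k-z^*|_B^2\ge|z_{k+1}-z^*|_B^2+2\langle p,z_{k+1}-z^*\rangle+\tfrac13|p|^2 .$$

The inner product is nonnegative, so $|z_k-z^*|\le|z^*|_B\le\sqrt3$ and $|z_k|\le3$ for all $k$. Theorem 2 with $p'=0$ now yields

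$$|z_k-z^*|_B^2\ge(1+\rho^3/C)\,|z_{k+1}-z^*|_B^2 ,$$

and the result follows by iteration. □

For the examples we need a lower estimate of the distance which is finer than Theorem 1.

**Lemma 3** *Let $Q$ have a solution. Suppose that, for $|p|\le r$, every solution of $Q(p)$ has norm at most $R_0$ and margin at least $\nu>0$. Then*

$$\operatorname{dist}(Q,IC)\ge\min\{\nu,\ r/(1+R_0)\}.$$

*Proof* The set of $p$ for which $Q(p)$ is solvable is closed in the ball $|p|\le r$ by boundedness, and relatively open by Lemma 1. So it is the whole ball, on which $Z$ is single-valued and continuous.

Let $\operatorname{dist}(Q,\bar Q)$ be smaller than the stated minimum. By Brouwer's theorem, $z\mapsto Z(-\Delta(z))$ has a fixed point in the ball $|z|\le R_0$. By (7) it solves $\bar Q$, with margin at least $\nu-\|A-\bar A\|>0$. Lemma 1 completes the proof. □

**Proposition 2** *In Example 2, $\operatorname{dist}(Q,IC)\ge\delta/C$ for all sufficiently small $\delta>0$.*

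*Proof* Number rows and columns from 0 to 3. A solution of $Q$ is $x=0$, $y=\operatorname{diag}(\delta,0,0,0)$. For $\eta\in S^4$,

$$-A^*\eta=(\eta_{00},\ 2\delta\eta_{01}-\eta_{22}+\eta_{33},\ 2\eta_{02}+2\eta_{03}). \tag{9}$$

Let $\theta$ be a small absolute constant, let $\delta\le\theta$ and $|p|\le\theta\delta$, and consider any solution of $Q(p)$.

The diagonal of $s$ gives $|u|\le2$. By (9), $y_{00}\ge\delta/2$ and $y_{02}+y_{03}=O(\theta\delta)$. Let $r=(1,r_1,r_2,r_3)$ be column 0 of $y$ divided by $y_{00}$. Then $sr=0$ and $r_2+r_3=O(\theta)$. Row 1 of $sr=0$ gives $r_1=O(\theta|r|)$. The difference of rows 2 and 3 gives $r_2-r_3=O(\theta|r|)$. Hence $r_1,r_2,r_3=O(\theta)$. Rows 2 and 0 then give $v,t=O(\theta)$, so that

$$s=\operatorname{diag}(0,1,1-u,1+u)+O(\theta).$$

The point $(1,0,0)$ has slack $I-d\succeq I/2$, and

$$\langle y,I-d\rangle=\langle c-a,(1,0,0)-x\rangle=O(\delta).$$

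So the solution has norm $O(1)$.

For $\xi=(\dot t,\dot u,\dot v)$ put $\varepsilon=\operatorname{dist}(A\xi,F(y))$. Every element of $F(y)$ annihilates $r$, so $(A\xi)r=O(\varepsilon)$. Rows 1, 2 and 0, in this order, give $\dot u,\dot v,\dot t=O(\varepsilon/\delta)$.

Next let $\eta\in F(s)$ with $|\eta|=1$. Suppose $u\ge0$; the other case is symmetric. From $\eta s=0$, columns 1 and 3 of $\eta$ are $O(\theta)$. By (9), the remaining entries $\eta_{00},\eta_{02},\eta_{22}$ are $O(\theta+|A^*\eta|)$. Hence $|A^*\eta|\ge1/C$.

The margin is therefore at least $\delta/C$, and Lemma 3 applies. □

For Example 3 we prove the margin estimate in a form which tolerates relative errors in each block.

**Lemma 4** *In Example 3, let $(x,y)$ solve $Q(p)$ with slack $s$, where $|p|\le\delta/2$. Then $|(x,y)|\le C$, and $y_1,y_3,y_4,s_1,s_2,s_3$ have norm at least $\delta/2$. Moreover there is an absolute $\theta_1>0$ such that, for all $\varepsilon\ge0$:*

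*(i) if $\sigma=A\xi$ and $\operatorname{dist}(\sigma_i,\Lambda(y_i))\le\varepsilon+\theta_1|\sigma_i|$ for $i=1,3,4$, then $|\xi|\le C\varepsilon/\delta$;*

*(ii) if $|A^*\eta|\le\varepsilon$ and $\operatorname{dist}(\eta_i,\Lambda(s_i))\le\varepsilon+\theta_1|\eta_i|$ for $i=1,2,3$, then $|\eta|\le C\varepsilon/\delta$.*

*Consequently $\operatorname{dist}(Q,IC)\ge\delta/C$.*

*Proof* Equations (3) and (4) hold up to errors of norm $\delta/2$. So $y_1^0$ and $s_3^0$ are at least $\delta/2$, while $y_3^1,y_4^0,s_1^1,s_2^0$ are at least $1/2$. By complementarity, $s_1,s_3,s_4,y_1,y_2,y_3$ lie on the boundaries of their cones.

The cone constraints on $s_2$ and $s_3$ bound $u,t_2,v$. Since $s_1$ and $s_4$ are boundary points, $t_1$ and $t_3$ are bounded too. Likewise the cone constraints bound $y_1$ and $y_4$. Then (4) bounds $y_2',y_3^1,y_3'$, and hence the boundary points $y_2,y_3$.

For any line $\Lambda=R(1,-\omega)$ with $|\omega|=1$, we have

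$$|h|\le C\bigl(\operatorname{dist}(h,\Lambda)+\min\{|h^0|,|\bar h|\}\bigr). \tag{10}$$

The lines $\Lambda(y_1)=Rs_1$ and $\Lambda(s_3)=Ry_3$ are spanned by bounded vectors whose coordinate of index 1 is at least $1/2$. So for these two lines

$$|h|\le C\bigl(\operatorname{dist}(h,\Lambda)+|h^1|\bigr). \tag{11}$$

Choose $\theta_1$ so that $C\theta_1\le1/2$ in (10) and (11). The relative errors can then be absorbed in the left sides.

In (i), write $\xi=(\dot t_1,\dot t_2,\dot t_3,\dot u,\dot v)$. Since $\sigma_1^1=0$ and $\sigma_3^0=0$, (11) and (10) give $\sigma_1,\sigma_3=O(\varepsilon)$. Thus $\dot t_1,\dot t_2,\dot v=O(\varepsilon)$ and $\dot u=O(\varepsilon/\delta)$. Then $\sigma_4'=O(\varepsilon/\delta)$, and (10) gives $\dot t_3=O(\varepsilon/\delta)$.

In (ii), the left sides of (4), evaluated at $\eta$, have norm at most $\varepsilon$. By (10) and (11), $\eta_1,\eta_3=O(\varepsilon)$. The third and fifth expressions in (4) give $\eta_4=O(\varepsilon/\delta)$. The fourth gives $\eta_2'=O(\varepsilon/\delta)$, and then $\eta_2=O(\varepsilon/\delta)$ by (10).

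Since $F(v)\subset\Lambda(v)$ for $v\ne0$, the margin is at least $\delta/C$. Lemma 3 gives the last assertion. □

We next transfer Example 3 to semidefinite cones. Let $\Gamma_1,\dots,\Gamma_l\in S^m$ be traceless and pairwise anticommuting, with $\Gamma_i^2=I$. Such Clifford systems exist whenever $2^l$ divides $m$. We identify $h\in R\times R^l$ with the matrix

$$m^{-1/2}\Bigl(h^0I+\sum_i h^i\Gamma_i\Bigr).$$

This identification is an isometry, and the eigenvalues are $(h^0\pm|\bar h|)/\sqrt m$, each with multiplicity $m/2$. So it respects the cones and the projections on them, and $\|h\|\le\sqrt{2/m}\,|h|$. From now on, products and the spaces $F(\cdot)$ are understood in the matrix sense.

Let $h,v\in R\times R^l$, with $v\ne0$ in the cone, and let $\hat v\in S^m$ be positive semidefinite. We claim that

$$\operatorname{dist}(h,\Lambda(v))\le2\operatorname{dist}(h,F(\hat v))+2\,\frac{|v-\hat v|}{|v|}\,|h| . \tag{12}$$

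Indeed, let $P=(I+\sum_i\omega_i\Gamma_i)/2$, with $\omega$ as in the definition of $\Lambda(v)$. Then $|hv|\ge|hvP|\ge|v|\,|hP|/\sqrt m$, and

$$2|hP|^2=(h^0+\langle\bar h,\omega\rangle)^2+|\bar h-\langle\bar h,\omega\rangle\omega|^2\ge\operatorname{dist}(h,\Lambda(v))^2 .$$

The point $\tilde h$ of $F(\hat v)$ nearest to $h$ is the compression of $h$ to $\ker\hat v$, so $\|\tilde h\|\le\|h\|$. From $hv=(h-\tilde h)v+\tilde h(v-\hat v)$ we get

$$|hv|\le\sqrt{2/m}\,\bigl(|h-\tilde h|\,|v|+|h|\,|v-\hat v|\bigr).$$

These estimates give (12).

The embedding alone would destroy uniqueness of the multipliers. We restore it with one more block, built from a random subspace. The width estimate below is of the kind used in low-rank recovery [6].

**Lemma 5** *Let $E_5=R\times R\times R^l$, $y^\circ=(1,-1,0)$ and $s^\circ=(1,1,0)$. There are an embedding $E_5\subset S^m$ as above and an orthogonal decomposition $S^m=E_5\oplus L\oplus L'$ such that, for all $h\in S^m$,*

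$$|h|\le C\bigl(\operatorname{dist}(h,H_1)+\|hy^\circ\|_1\bigr),\qquad|h|\le C\bigl(\operatorname{dist}(h,H_2)+\|hs^\circ\|_1\bigr), \tag{13}$$

*where $H_1=(R\times\{0\}\times R^l)\oplus L$ and $H_2=(\{0\}\times R\times R^l)\oplus L'$.*

*Proof* We use Gordon's theorem [12]. Let $\Sigma$ be a closed subset of a Euclidean unit sphere, of Gaussian width $W$. If $W<\sqrt j-1$, a uniformly random subspace of codimension $j$ meets $\Sigma$ with probability at most $\frac72\exp(-(\sqrt j-1-W)^2/18)$.

Keep $l$ fixed and let $m\to\infty$. Let $L$ be a uniformly random subspace of $E_5^\perp$ of half its dimension, rounded down, and let $L'$ be its complement in $E_5^\perp$. Both are uniformly distributed, of codimension $(1/4+o(1))m^2$ in $E_5^\perp$.

The space $Y=F(y^\circ)+E_5$ has dimension $(1/8+o(1))m^2$. Let $\Sigma$ consist of the unit vectors of $E_5^\perp$ of the form $f+g+r$, with

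$$f\in Y,\qquad\|g\|_1\le\theta_0\sqrt m,\qquad|r|\le\theta_0 .$$

Split a standard Gaussian element of $S^m$ as $G=G_1+G_2$, with $G_1\in Y$ and $G_2\perp Y$. By Jensen's inequality, $\mathbb E\|G_2\|\le\mathbb E\|G\|\le C\sqrt m$. So the width of $\Sigma$ is at most

$$\mathbb E\bigl(|G_1|+\theta_0\sqrt m\,\|G_2\|+\theta_0|G_2|\bigr)\le(8^{-1/2}+C\theta_0+o(1))\,m .$$

For a small absolute $\theta_0$ and large $m$, this is less than $0.4m$. By Gordon's theorem we can choose $m$ and $L$ so that $L$ misses $\Sigma$, and $L'$ misses the analogous set defined by $s^\circ$.

Given $h$, write $h=h_0+v+r$, with $h_0\in R\times\{0\}\times R^l$, $v\in L$ and $|r|=\operatorname{dist}(h,H_1)$. Put $\varepsilon=|r|+\|hy^\circ\|_1$. The matrix $P=\sqrt m\,y^\circ/2$ is a projector of rank $m/2$. The matrix $g=h-(I-P)h(I-P)$ satisfies

$$\|g\|_1\le2\|hP\|_1\le\sqrt m\,\varepsilon .$$

Since $v\in Y+g-r$ and $L$ misses $\Sigma$, we obtain $|v|\le\varepsilon/\theta_0$.

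Finally $Ph_0^2P=|h_0|^2P/m$, so $\|h_0y^\circ\|_1=|h_0|$. Hence

$$|h_0|\le\|hy^\circ\|_1+(|v|+|r|)\,|y^\circ|\le C\varepsilon .$$

This proves the first inequality. The second is proved in the same way, using $h_0^2=|h_0|^2I/m$ for $h_0\in\{0\}\times R\times R^l$. □

Let $Q=(A,b,c)$ be as in Example 3. Embed its space $E$, block by block, in a product $\hat E$ of four matrix spaces, and let $E^\perp$ be the complement of $E$ in $\hat E$. Apply Lemma 5 with $E_5=R\times R\times E^\perp$. Let $\hat Q$ be the semidefinite program, in the variables $x$, $t\in R$, $e\in E^\perp$ and $\ell\in L$, of minimizing $\langle c,x\rangle+t$ subject to

$$b-Ax+e\succeq0,\qquad(t,1,e)+\ell\succeq0 .$$

Its data have norm $O(1)$. If $(x^*,y^*)$ solves $Q$, then $(x^*,1,0,0)$, with multiplier $(y^*,y^\circ)$, solves $\hat Q$.

**Proposition 3** $\operatorname{dist}(\hat Q,IC)\ge\delta/C$.

*Proof* Let $\theta$ be a small absolute constant and let $\pi=|p|\le\theta\delta$. Consider any solution of $\hat Q(p)$, with multiplier $(\hat y,y_5)$ and slack $(\hat s,s_5)$. The subscript $\perp$ denotes the component in $E^\perp$. For $h\in S^m$, let $(h^0,h^1,h')$ be its projection on $E_5$. The optimality system includes

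$$y_5^0=1+O(\pi),\quad\operatorname{proj}_Ly_5=O(\pi),\quad\hat y_\perp+y_5'=O(\pi),\quad\hat s_\perp=e+O(\pi). \tag{14}$$

*Location of the solution.* Let $w$ be the projection of $\hat y-\hat s$ on $E$, and put $y=w^+$, $s=-w^-$. The vectors $\hat y-y$ and $\hat s-s$ have the same component in $E$. Therefore

$$\langle\hat y_\perp,\hat s_\perp\rangle\le\langle\hat y-y,\hat s-s\rangle=-\langle\hat y,s\rangle-\langle y,\hat s\rangle\le0 .$$

Put $\alpha=s_5-s^\circ$, $\beta=y_5-y^\circ$ and $D=|\alpha|+|\beta|+\pi$. We have $\alpha=(t-1,0,e)+\ell+O(\pi)$. Hence, by (14),

$$\langle s_5,y^\circ\rangle+\langle y_5,s^\circ\rangle=-\langle\alpha,\beta\rangle=\langle\hat y_\perp,\hat s_\perp\rangle+O(\pi D)\le C\pi D .$$

Both terms on the left are nonnegative. Since $s^\circ y^\circ=0$ and $(y^\circ)^2=2y^\circ/\sqrt m$,

$$\|\alpha y^\circ\|_1^2=\|s_5y^\circ\|_1^2\le\operatorname{tr}(s_5)\,\langle s_5,(y^\circ)^2\rangle\le2|s_5|\,\langle s_5,y^\circ\rangle\le C(1+D)\pi D .$$

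The same bound holds for $\|\beta s^\circ\|_1^2$. Also $\alpha$ and $\beta$ are within $O(\pi)$ of $H_1$ and $H_2$ respectively. So (13) gives $D^2\le C(\pi^2+\pi D+\pi D^2)$, whence $D=O(\pi)$ for small $\theta$.

By (14), $\hat y_\perp$ and $\hat s_\perp$ are $O(\pi)$. Since projections are nonexpansive, so are $\hat y-y$ and $\hat s-s$. Therefore $(x,y)$ solves some $Q(p')$ with slack $s$, where $|p'|\le C\pi\le\delta/2$. By Lemma 4, the solution of $\hat Q(p)$ has norm $O(1)$. In each of the six blocks listed in that lemma, the relative error appearing in (12) is $O(\theta)$. We take $\theta$ so small that twice this error is at most $\theta_1$.

*The margin.* Let $\hat A$ be the constraint operator of $\hat Q$. Suppose that $\hat A(\xi,\dot t,\dot e,\dot\ell)$ is at distance $\varepsilon$ from $F(\hat y)\times F(y_5)$. Choose $h\in F(y_5)$ within $\varepsilon$ of $(\dot t,0,\dot e)+\dot\ell\in H_1$. Then

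$$\|hy^\circ\|_1=\|h\beta\|_1\le C\theta|h| .$$

By (13), $h=O(\varepsilon)$, so $\dot t,\dot e,\dot\ell=O(\varepsilon)$. It follows that $\operatorname{dist}(A\xi,F(\hat y))=O(\varepsilon)$. Then (12) and Lemma 4(i) give $\xi=O(\varepsilon/\delta)$.

Now let $(\hat\eta,\eta_5)\in F(\hat s)\times F(s_5)$ and $\varepsilon=|\hat A^*(\hat\eta,\eta_5)|$. Then $\operatorname{dist}(\eta_5,H_2)\le\varepsilon$, and $\|\eta_5s^\circ\|_1=\|\eta_5\alpha\|_1\le C\theta|\eta_5|$. By (13), $\eta_5=O(\varepsilon)$. Since $|\hat\eta_\perp+\eta_5'|\le\varepsilon$, also $\hat\eta_\perp=O(\varepsilon)$. So the projection $\eta$ of $\hat\eta$ on $E$ is within $O(\varepsilon)$ of $F(\hat s)$, and $|A^*\eta|\le\varepsilon$. By (12) and Lemma 4(ii), $\eta=O(\varepsilon/\delta)$.

The margin is thus at least $\delta/C$, and Lemma 3 applies. □

*Proof of Theorem 4* We place in Example 3 a bidiagonal chain of the kind used for saddle point problems in [23], and hide it by Nemirovsky's rotation argument [18].

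Let $0<\delta\le1/2$. Define $\lambda\in(0,1)$ by $1-\lambda=2\delta^3\sqrt\lambda$, so that $\lambda\ge1-2\delta^3\ge\exp(-3\delta^3)$. Choose $N>2k+2$ with $\lambda^{2(N-2k-2)}\le1/2$. Put

$$(Mu)_j=\tfrac12(u_j-u_{j+1})\quad(j<N),\qquad(Mu)_N=\tfrac12\sqrt{1-\lambda}\;u_N,$$

$$u_j^*=\sqrt{1-\lambda}\;\lambda^{j-1},\qquad r^*=Mu^*/\delta^3 .$$

Then $r_j^*=\sqrt\lambda\,u_j^*$ for $j<N$, and $r_N^*=\sqrt{\lambda/(1-\lambda)}\,u_N^*$. It follows that $\|M\|$, $|u^*|$ and $|r^*|$ are at most one. Substitution shows that all coordinates of $g=\delta^3u^*+M^Tr^*$ vanish except the first.

Let $U$ and $W$ be orthogonal matrices, with columns $U_j$ and $W_j$, such that $U_1$ is the first coordinate vector. Consider Example 3 for the triple $(WMU^T,Uu^*,Wr^*)$. Its data $b,c$ do not depend on $U,W$. Each step of the method can be answered from one product $WMU^T\xi$ and one product $UM^TW^T\eta$. The same holds for the associated program $\hat Q$, because the embeddings and $L$ depend only on $N$.

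We choose the columns while the method runs, starting with $U_1$ and an arbitrary unit vector $W_1$. Suppose that $j$ columns of each matrix are fixed, and that the products for $\xi,\eta$ are requested. Choose $U_{j+1}$ and $W_{j+1}$ so that

$$\xi\in\operatorname{span}(U_1,\dots,U_{j+1}),\qquad\eta\in\operatorname{span}(W_1,\dots,W_{j+1}),$$

and choose any further orthonormal columns $U_{j+2}$, $W_{j+2}$. Since $M$ is bidiagonal, both answers are now determined.

After $k$ steps, $2k+1$ columns of each matrix are fixed. Choose $U_{2k+2}$ so that the $u$-component of the output lies in $\operatorname{span}(U_1,\dots,U_{2k+2})$, and complete both matrices. The distance of this component from $Uu^*$ is at least

$$\Bigl(\sum_{j>2k+2}(u_j^*)^2\Bigr)^{1/2}\ge\tfrac12\lambda^{2k+2}\ge\tfrac12\exp\bigl(-6\delta^3(k+1)\bigr).$$

Both $Q$ and $\hat Q$ are normalized by (2) with an absolute $t$, and the argument applies equally to the scaled problems, with the error divided by $t$. By Lemma 4 and Proposition 3, their distance to $IC$ is then at least $\delta/C_0$, with $C_0$ absolute. Taking $\delta=C_0\rho$ completes the proof. □

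## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
2. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. **201**, 133–184 (2023)
3. Bonnans, J.F., Ramírez, H.: Perturbation analysis of second-order cone programming problems. Math. Program. **104**, 205–227 (2005)
4. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
5. Chan, Z.X., Sun, D.: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM J. Optim. **19**, 370–396 (2008)
6. Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S.: The convex geometry of linear inverse problems. Found. Comput. Math. **12**, 805–849 (2012)
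7. Cheung, D., Cucker, F.: Solving linear programs with finite precision: I. Condition numbers and random programs. Math. Program. **99**, 175–196 (2004)
8. Clarke, F.H.: On the inverse function theorem. Pac. J. Math. **64**, 97–102 (1976)
9. Demmel, J.W.: On condition numbers and the distance to the nearest ill-posed problem. Numer. Math. **51**, 251–289 (1987)
10. Ding, L., Udell, M.: A strict complementarity approach to error bound and sensitivity of solution of conic programs. arXiv:2012.00183 (2020)
11. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
12. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, pp. 84–106. Springer, Berlin (1988)
13. Han, D., Sun, D., Zhang, L.: Linear rate convergence of the alternating direction method of multipliers for convex composite programming. Math. Oper. Res. **43**, 622–637 (2018)
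14. Hatano, K.: Distances on constraint systems and linear independence constraint qualification radii. arXiv:2610.09991 (2026)
15. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
16. Kang, S., Jiang, X., Yang, H.: Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. Preprint (2025)
17. Nayakkankuppam, M.V., Overton, M.L.: Conditioning of semidefinite programs. Math. Program. **85**, 525–540 (1999)
18. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
19. Pang, J.-S., Sun, D., Sun, J.: Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. Math. Oper. Res. **28**, 39–63 (2003)
20. Renegar, J.: Some perturbation theory for linear programming. Math. Program. **65**, 73–91 (1994)
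21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
22. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
23. Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. **194**, 901–935 (2022)
24. Zolezzi, T.: A condition number theorem in convex programming. Math. Program. **149**, 195–207 (2015)
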